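# Nearly Optimal Black-Box Lower Bounds for Implementing Random Monotone DNF

Claude

*Autonomous unpublished manuscript*

**Abstract:** The random monotone DNF formulas of Blum, Burch, and Langford are essentially as hard to learn weakly as monotone functions can be, but they have super-polynomially many terms. Dachman-Soled, Lee, Malkin, Servedio, Wan, and Wee (*Theory of Computing* 2009) asked for a pseudorandom version of these formulas that can be evaluated efficiently.

We show that no black-box construction provides one. Consider a random monotone DNF on $n$ variables with about $s$ terms of width $o(n)$, balanced on the middle layer. A stateless procedure that is statistically indistinguishable from it must read $s^{1-o(1)}/\mathrm{poly}(n)$ bits of its random string on some input, even if it reads them adaptively. Reading the whole formula is therefore nearly optimal. When $s$ is super-polynomial, every procedure that reads polynomially many bits is exposed by a computationally unbounded test with polynomially many queries. We also determine the exponent for formulas balanced on any lower layer. The method gives a nearly linear probe lower bound for deterministic subset-query data structures with very small redundancy, and a lower bound for stateless decoding of random codes. Our main tool is a new tail bound for randomized decision trees whose independent runs rarely all read a common bit. It depends only logarithmically on the depth.

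**Key words and phrases:** monotone DNF, huge random objects, black-box separations, concentration of measure, succinct data structures

## 1 Introduction

A standard way to turn an information-theoretic lower bound into a computational one is to replace the random choices in the hard instance by pseudorandom ones. This works when each value of the instance depends on only a few of those choices. This paper shows that for random monotone DNF, no way of organizing the choices has this property.

### 1.1 Background and motivation

**Huge random monotone DNF.** Blum, Burch, and Langford [5] form a DNF by including each monotone term of width $t$ independently, with a probability that makes the formula balanced on inputs of weight $n/2$. For $t=o(n)$ it has $2^{(1+o(1))t}$ terms. Taking $t$ slightly super-logarithmic, they show that polynomially many membership queries cannot learn monotone functions to accuracy $1/2+\omega(\log n)/\sqrt n$. O'Donnell and Wimmer [21] gave a matching algorithm.

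Dachman-Soled et al. [8] obtained nearly the same hardness for polynomial-size monotone circuits, under cryptographic assumptions and by a different construction. In their Section 5 they ask whether the random DNF itself can be made pseudorandom and efficient. This calls for a pseudorandom family of $t$-sets that supports *monotone subcube queries*: given $x$, does some member of the family lie inside $x$?

They relate the question to the theory of huge random objects of Goldreich, Goldwasser, and Nussboim [17], and we adopt the conventions of that theory. The distinguisher may ask the compound queries, and the implementation keeps no state between queries, since a circuit keeps none. Statelessness is the source of the difficulty. With state, the terms inside each query can be sampled as they are needed, and Bogdanov and Wee [6] gave a stateful implementation even for parities of subcubes.

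**Black-box separations.** The closest earlier results concern pseudorandom error-correcting codes. Garg, Gunn, and Wang [15] showed that binary codes of this kind that tolerate constant noise have no black-box construction from a random oracle; see also Döttling, Müller, and Rajasree [10]. The proof in [15] removes frequently asked oracle queries, following Impagliazzo and Rudich [19], and applies hypercontractivity to the rest. We use both ideas.

**Searching in high dimension.** Evaluating a monotone DNF is the subset-query problem of data structures. For high-dimensional search with linear space, the known cell-probe lower bounds are only logarithmic (see, e.g., [22]). Polynomial bounds are known for restricted hashing models [1, 2]. Gál and Miltersen [14] proved polynomial bounds for general structures of small redundancy when the answers to the queries form an error-correcting code. The answers to subset queries do not.

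### 1.2 Our results and techniques: reading the whole formula is nearly optimal

We charge an implementation only for its *probes*, the bits of its random string that it reads to answer one query.

**Theorem 1.1** (informal statement)**.** *Consider the random monotone DNF of [5] with width $t=o(n)$ and about $s$ terms. A stateless implementation that fools all computationally unbounded tests with $Q\le s$ queries needs $Q^{1-o(1)}/\mathrm{poly}(n)$ probes.*

A key of polynomial length and polynomially many calls to a random oracle amount to polynomially many probes. Thus for $t=\omega(\log n)$ the question of [8] has a negative answer for black-box constructions from one-way functions or pseudorandom functions. We also prove the following.

- Suppose that the formula is balanced on inputs of weight $m$, where $t<m\le n/2$ and $t=o(n)$. Up to $\mathrm{poly}(n)$ factors, $s^{\beta\pm o(1)}$ probes are necessary and sufficient, where $\beta=\ln(m/t)/\ln(en/t)$.
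- Suppose that a deterministic data structure stores $h=2^{t-3}$ sets of size $t=o(n)$, using $h^{o(1)}$ bits more than the information-theoretic minimum. Then a subset query needs $h^{1-o(1)}/\mathrm{poly}(n)$ probes.
- A stateless code that corrects random noise of constant rate $\delta$, and of which $Q$ codewords look random to unbounded tests, needs $Q^{4\delta(1-\delta)-\varepsilon}/\mathrm{poly}(n)$ probes for each fixed $\varepsilon>0$.
- For monotone circuits the black-box restriction can be dropped. If $\omega(\log n)\le t\le n^{1-\varepsilon}$, then for each polynomial size bound a polynomial-time test distinguishes the formula of [5] from all monotone circuits of that size.

Figure 1 collects the bounds on probes.

| Object | Requirement | Probes | Ref. |
|---|---|---|---|
| random monotone DNF | fools $Q\le s$ queries | at least $Q^{\beta}$ | Thm. 3.3 |
| random monotone DNF, $t=o(n)$ | whole truth table statistically close | at most $s^{\beta+o(1)}$ | Thm. 3.5 |
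| subset queries, $h=2^{t-3}$ sets, $t=o(n)$ | deterministic, redundancy $h^{o(1)}$ | at least $h^{1-o(1)}$ | Thm. 4.1 |
| random code, noise rate $\delta$ | fools $Q$ encoding queries | at least $Q^{4\delta(1-\delta)-\varepsilon}$ | Thm. 4.2 |

Figure 1: Summary of the bounds, with $\mathrm{poly}(n)$ factors omitted. Probes may be adaptive, and tests are computationally unbounded.

**Proof techniques.** A term $y$ of the formula can be recovered from a random superset of $y$. The runs of the implementation on these supersets all reach the same conclusion, so one expects them to read common bits. Hypercontractivity shows that, once the globally popular bits are fixed, this can happen for only a small fraction of all possible $y$. The terms should therefore lie in a small set with a short description, which truly random terms do not.

The hard step is to justify the expectation. Comparing two runs stops being useful at about $\sqrt s$ probes, because two runs then meet by chance. Benjamini, Schramm, and Wilson [4] showed that adaptive algorithms can exploit chance meetings to agree on an answer, even though every fixed bit is unlikely to be read. We therefore consider bits read by *all* of $r$ runs, for larger $r$. Moreover, a given $y$ is a term with only tiny probability, so a bound on variance is not enough. Theorem 2.1 supplies the exponential tail bound that we need.

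### 1.3 Preliminaries

**The distribution.** We identify strings in $\{0,1\}^n$ with subsets of $[n]$, and assume that $n$ is sufficiently large. Let $1\le t<m\le n/2$, and define $p$, $s$ and $\beta$ by
$$(1-p)^{\binom mt}=\frac12,\qquad s=\binom nt\Big/\binom mt,\qquad \beta=\frac{\ln(m/t)}{\ln(en/t)} .$$
To draw $f$ from $\mathcal D(n,m,t)$, place each $t$-set in a family $H$ independently with probability $p$, and let $f(x)=1$ if $x$ contains a member of $H$. The distribution of [5] is the case $m=n/2$, for which we take $n$ even.

We have $1/2\le p\binom mt\le1$, so $s/2\le \mathrm E|H|\le s$. Also $s\ge2^t$. A fixed $t$-set lies in a random $m$-set with probability $1/s$. Since $s\le(en/t)^t$,
$$s^\beta\le (m/t)^t\le\binom mt. \tag{1.1}$$

**Implementations.** A *stateless implementation with $L\ge1$ probes* assigns a function $f_R$ to each $R\in\{-1,1\}^N$, in such a way that for every $x$ the map $R\mapsto f_R(x)$ has a decision tree of depth at most $L$. The string $R$ is uniform and $N$ is arbitrary. We do not require $f_R$ to be monotone. Trees never read a bit twice.

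A *$Q$-query test* is a randomized oracle algorithm that makes at most $Q$ queries and has unlimited running time. Its *advantage* is the difference between its acceptance probabilities on $f_R$ and on the ideal object.

**Three inequalities.** We use the following known facts.

1. (Freedman [13].) Let a martingale start at $0$, have increments of absolute value at most $b$, and have conditional variances summing to at most $v$. It reaches $\lambda>0$ with probability at most $\exp(-\lambda^2/(2v+2b\lambda))$.
2. (Two-point logarithmic Sobolev inequality [9].) Give the point $1\in\{0,1\}$ probability $w\le 1/2$, and write $\mathrm{Ent}(g)=\mathrm E[g\ln g]-\mathrm E[g]\ln \mathrm E[g]$. Then
$$\mathrm{Ent}(g^2)\le \frac{w(1-w)}{1-2w}\ln\frac{1-w}{w}\,(g(1)-g(0))^2\le w\ln\frac ew\,(g(1)-g(0))^2. \tag{1.2}$$
For the second step, put $z=(1-w)/w\geq 1$. The middle coefficient equals $w(\ln z+\frac{\ln z}{z-1})$, read as a limit at $z=1$.
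3. (Hypercontractivity; see [20].) The noise operator on the uniform cube satisfies $\|T_\eta g\|_r\le\|g\|_{1+\eta^2(r-1)}$ for $r\ge1$ and $0\le\eta\le1$.

## 2 Concentration for randomized decision trees

In this section we prove our main tool.

**Theorem 2.1.** *Let $T$ be a random decision tree of depth at most $L$ on $\{-1,1\}^N$, with outputs in $\{0,1\}$, and let $F(R)=\Pr_T[T(R)=1]$. Let $r\ge2$ be an integer and $0<D\le1/e$. Suppose that for uniform $R$ and independent copies $T_1,\dots,T_r$ of $T$,*
$$\Pr[\text{some bit is read by all of }T_1,\dots,T_r\text{ on input }R]\le D^r .$$
*Then for $0<\alpha\le1$,*
$$\Pr_R\big[F(R)\ge \mathrm E[F]+D+\alpha\big]\le2\exp\left(-\frac{\alpha^2}{40\,rD\ln(1/D)\ln(11L/\alpha)}\right).$$

For non-adaptive trees, bounds of this kind follow from the read-$k$ inequality of Gavinsky et al. [16]. For adaptive trees, Beck, Impagliazzo, and Lovett [3] assume only that each bit is rarely read on average, and they lose a polynomial in the depth. Such a loss would change our exponents.

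The idea is to reveal the bits of $R$ in random order and to bound the variance of each step by a level-one Fourier inequality, in the spirit of [11]. A bit may become influential along the way. We then discard the runs that read it, and pay for them with the resulting drop in the probability that $r$ runs share a bit.

### 2.1 A level-one inequality

The next lemma combines the usual level-one inequality (see [20]) with the revealment bound of Schramm and Steif [25]. It counts only the reads that occur on the event in question.

**Lemma 2.2.** *Run a random decision tree on a uniform $R$. Let $A$ be an event of probability $a$ that is determined by the tree and the leaf reached. Suppose that $\Pr[A\text{ and bit }i\text{ is read}]\le\ell$ for every $i$. Then the numbers $c_i=\mathrm E[\mathbf 1_AR_i]$ satisfy*
$$|c_i|\le\ell\qquad\text{and}\qquad\sum_ic_i^2\le2\ell a\ln(1/a).$$

*Proof.* We may assume $a,\ell>0$. Let $I_i$ indicate that bit $i$ is read. Given the tree and the leaf, the unread bits are uniform. Hence $c_i=\mathrm E[\mathbf 1_AI_iR_i]$, which gives the first claim.

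Put $\theta_i=c_i/\ell$ and $Z=\sum_iI_i(\theta_iR_i-\theta_i^2/2)$. Each bit is uniform at the moment it is read, and $\cosh\theta\le e^{\theta^2/2}$, so $\mathrm E[e^Z]\le1$. Jensen's inequality gives $\mathrm E[Z\mid A]\le\ln(1/a)$. Therefore
$$a\ln(1/a)\ge \mathrm E[\mathbf 1_AZ]\ge\sum_i\Big(\theta_ic_i-\frac{\ell\theta_i^2}2\Big)=\frac1{2\ell}\sum_ic_i^2.\qquad\square$$

### 2.2 Proof of Theorem 2.1

We may assume $\mathrm E[F]+D+\alpha\le1$. A *state* consists of a restriction $\rho$ and a set $B\subseteq[N]$ of *blocked* bits. Probabilities in a state are taken over the trees and over a uniform $R$ consistent with $\rho$. A run always means the full run of the original tree, including its reads of bits fixed by $\rho$. It is *clean* if it reads no blocked bit. Define
$$\begin{aligned}
a&=\Pr[\text{the run of }T\text{ is clean and outputs }0],\\
u&=\Pr[\text{the runs of }T_1,\dots,T_r\text{ are clean and some bit is read by all of them}],\\
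X&=1-a+u/D^{r-1}.
\end{aligned}$$
In every state $X\ge \mathrm E[F\mid\rho]$. In the empty state $X\le \mathrm E[F]+D$. We change the state in two ways.

**Blocking.** Let $w_i$ be the probability that the event defining $u$ occurs and at least one of the $r$ runs reads bit $i$. Let $\ell_i$ be the probability that a single run is clean and reads bit $i$. The runs are independent given $R$, so Jensen's inequality gives $w_i\ge\ell_i^r$.

If $w_i>D^r$, add $i$ to $B$. This lowers $u$ by exactly $w_i$, and it lowers $a$ by at most
$$\ell_i\le w_i^{1/r}\le w_i/D^{r-1}.$$
Hence $X$ does not increase. Blocked bits have $w_i=0$, so after finitely many repetitions we have $w_i\le D^r$ and $\ell_i\le D$ for all $i$.

**Revealing.** Now choose a uniformly random free bit $i$, blocked or not, and add its value to $\rho$. This changes $a$ by $c_iR_i$ and $u$ by $c'_iR_i$, where $c_i$ and $c_i'$ are the coefficients of Lemma 2.2 for the two events. Here we apply the lemma on the free bits, and regard the $r$ runs as a single tree. So $X$ changes by $\xi_iR_i$, where $\xi_i=-c_i+c_i'/D^{r-1}$. The lemma gives $|\xi_i|\le2D$, together with
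$$\sum_ic_i^2\le2D,\qquad\sum_i(c_i')^2\le2D^ru\ln(1/u).$$
If $X\le1$ then $u\le D^{r-1}\le1/e$, and so $u\ln(1/u)\le(r-1)D^{r-1}\ln(1/D)$. In that case
$$\sum_i\xi_i^2\le4D+4(r-1)D\ln(1/D)\le V,\qquad\text{where }V=4rD\ln(1/D).$$
With $k$ free bits, the step thus has mean zero and variance at most $V/k$.

**The process.** Alternate blocking and revealing until $N_0=\lfloor\alpha N/(4L)\rfloor$ bits are free. Put $X^*=\mathrm E[F]+D+\alpha/2$. Let $M$ be the sum of the changes to $X$ in the revealing steps, stopped when $X$ first reaches $X^*$. Then $M$ is a martingale with increments at most $2D$ in absolute value. Its conditional variances sum to at most
$$V\sum_{k=N_0+1}^N\frac1k\le V\ln(11L/\alpha).$$
Since blocking never increases $X$, the value $X^*$ can be reached only if $M$ reaches $\alpha/2$. By Freedman's inequality,
$$\Pr[X\text{ reaches }X^*]\le\exp\left(-\frac{\alpha^2}{10\,V\ln(11L/\alpha)}\right). \tag{2.1}$$

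Finally, fix any $R$ with $F(R)\ge \mathrm E[F]+D+\alpha$. The set $J$ of bits left free is a uniform $N_0$-set, independent of $R$. The probability over $T$ that the run on $R$ meets $J$ has expectation at most $LN_0/N\le\alpha/4$. It is therefore at most $\alpha/2$ for at least half of the choices of $J$. A run that avoids $J$ is the same on every completion of the final $\rho$. For those choices of $J$, the final state has
$$X\ge \mathrm E[F\mid\rho]\ge F(R)-\alpha/2\ge X^*.$$
So the probability in the theorem is at most twice the bound in (2.1). $\square$

## 3 Lower bounds via containers

We first show that the items recoverable by a decoder with few probes lie in one of a few small sets. We then apply this to the terms of a DNF, and give a matching implementation.

### 3.1 Containers for recoverable items

A *channel* is a pair $(y,x)$ of finite random variables, where the *item* $y$ is uniform on a set $\Omega$. For an integer $r$ and a real $\gamma$ with $r\ge\gamma>1$, call the channel *$(r,\gamma,\Lambda)$-expanding* if every set $A$ satisfies
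$$\mathrm E_y\big[\Pr[x\in A\mid y]^r\big]\le(\Lambda\Pr[x\in A])^\gamma .$$
A *decoder with $L$ probes* has, for each $x$, a decision tree of depth at most $L$ that computes a value $\mathrm{Dec}^R(x)\in\Omega\cup\{\bot\}$. The *recovery probability* of $y$ is
$$F_y(R)=\Pr[\mathrm{Dec}^R(x)=y\mid y].$$

**Lemma 3.1.** *Consider a decoder with $L$ probes for an $(r,\gamma,\Lambda)$-expanding channel. Suppose that $\Lambda$ exceeds a suitable absolute constant, that $\Lambda\ge\max(r,\ln L,\ln|\Omega|)$, and that no function of $x$ equals $y$ with probability greater than $\Lambda^{-2}$. Put*
$$\beta=1-1/\gamma,\qquad K=\big(L\Lambda^{12r/\gamma}\big)^{1/\beta},\qquad G(R)=\{y:F_y(R)\ge1/\Lambda\}.$$
*Then there is a family of at most $2^K$ subsets of $\Omega$, each of density at most $1/100$, such that $G(R)$ lies inside one of them with probability at least $1-e^{-\Lambda}$.*

We call these subsets *containers*.

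*Proof.* Set
$$D=\Lambda^{-6},\qquad \tau=(L\Lambda^{8r})^{-1/(\gamma-1)},\qquad k=\lceil\Lambda^3/(\beta\tau)\rceil .$$
Then $L/\tau=(L\Lambda^{8r/\gamma})^{1/\beta}$. Since $2\Lambda^3/\beta\le\Lambda^{4/\beta}$, we have $kL\le K$.

**Fixing the popular bits.** Let $\tau_i(R)$ be the probability over $x$ that $\mathrm{Dec}^R(x)$ reads bit $i$. These numbers sum to at most $L$. Run the decoder on $k$ independent samples of $x$, and let $\rho$ be the restriction consisting of all bits read. Let $\mathcal B$ be the event that some bit left free has $\tau_i(R)>\tau$. For every $R$,
$$\Pr[\mathcal B]\le(L/\tau)e^{-k\tau}\le e^{-\Lambda^3/2},$$
because $\ln(L/\tau)\le(\Lambda+8\Lambda\ln\Lambda)/\beta$.

Fix the $k$ samples so that the same bound holds over a random $R$. Now $\rho$ is a leaf of a decision tree of depth at most $kL$. It takes at most $2^K$ values, and given $\rho$ the free bits are uniform. Call $\rho$ *good* if $\Pr[\mathcal B\mid\rho]\le D^r/\Lambda$. By Markov's inequality, $\rho$ is good except with probability $\Lambda^{6r+1}e^{-\Lambda^3/2}\le e^{-\Lambda}/2$.

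**The container of a good restriction.** Given $y$, draw $x_1,\dots,x_r$ independently from the channel, and draw $R$ consistent with $\rho$. Let $u(y)$ be the probability that some free bit is read in all $r$ runs of the decoder. For a fixed $R$ outside $\mathcal B$, expansion bounds the average of this probability over $y$ by
$$\sum_{i\text{ free}}(\Lambda\tau_i(R))^\gamma\le L\Lambda^\gamma\tau^{\gamma-1}\le D^r/\Lambda .$$
Hence $\mathrm E_y[u(y)]\le2D^r/\Lambda$. The hypothesis on guessing $y$ gives $\mathrm E_y[F_y(R)]\le\Lambda^{-2}$ for every $R$. So the set
$$W_\rho=\{y:u(y)>D^r\}\cup\{y:\mathrm E[F_y\mid\rho]>1/(4\Lambda)\}$$
has density at most $6/\Lambda\le1/100$.

**Items outside the container.** Fix $y\notin W_\rho$. Consider the random tree on the free bits that draws $x$ given $y$ and accepts if the decoder returns $y$. Theorem 2.1 applies to this tree, and with $\alpha=1/(2\Lambda)$ it gives
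$$\Pr[y\in G(R)\mid\rho]\le2\exp\big(-\Omega(\Lambda^2/\ln\Lambda)\big)\le2e^{-3\Lambda}.$$
A union bound over the at most $e^\Lambda$ items shows that $G(R)\subseteq W_\rho$ except with conditional probability $e^{-\Lambda}/2$. $\square$

### 3.2 Expansion of random supersets

In the *superset channel*, $y$ is a uniform $t$-subset of $[n]$ and $x$ is a uniform $m$-set containing $y$.

**Lemma 3.2.** *Let $\gamma=\ln(en/t)/\ln(en/m)$ and $r=\lceil2\gamma\rceil$. The superset channel is $(r,\gamma,2n^3)$-expanding.*

Note that $r/\gamma\le3$, and that $1-1/\gamma$ is the number $\beta$ of Section 1.3.

*Proof.* We first treat product measures, by the standard method of differentiating a norm. Let $\mu_w$ be the $w$-biased product measure, and put $a=t/n$ and $b=m/n$. For $g\ge0$, let $Pg(y)$ be the expectation of $g(x)$, where $x$ is obtained from $y$ by adding each missing element independently with probability $(b-a)/(1-a)$. We claim that
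$$\|Pg\|_{L^{2\gamma}(\mu_a)}\le\|g\|_{L^2(\mu_b)}. \tag{3.1}$$
Since $2\gamma\geq 2$, such inequalities pass to products by Minkowski's inequality (see [20]). It suffices to treat one coordinate, and by continuity we may take $g>0$.

Let $v=g(1)$. For $w\in[a,b]$, define $g_w(1)=v$ and $g_w(0)=z$, where $z>0$ is chosen so that the mean of $g_w$ under $\mu_w$ equals the mean of $g$ under $\mu_b$. Then $g_b=g$ and $g_a=Pg$. Use $\theta=\ln(e/w)$ as the parameter, and set
$$q=2\theta/\ln(e/b)\ge2,\qquad Z=wv^q+(1-w)z^q .$$
We have $w'=-w$, $(1-w)z'=w(v-z)$ and $q'/q=1/\theta$. Therefore
$$qZ\,\frac{d}{d\theta}\frac{\ln Z}{q}=\frac{\mathrm{Ent}(g_w^q)}\theta-w\big(v^q-z^q-qz^{q-1}(v-z)\big).$$
By (1.2), the first term on the right is at most $w(v^{q/2}-z^{q/2})^2$. The right side is thus at most
$$-2wz^{q/2}\Big(v^{q/2}-z^{q/2}-\frac q2z^{q/2-1}(v-z)\Big),$$
which is nonpositive by convexity. So $Z^{1/q}$ does not increase as $w$ goes from $b$ to $a$. This proves (3.1).

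Now let $g$ be the indicator of a family $A$ of $m$-sets that has density $\tau$ in its layer. Then $\|g\|_2^2\le\tau$. An integer mean of a binomial distribution is also a mode. Hence $\mu_a$ gives the $t$-sets mass at least $1/(n+1)$, and for each $t$-set $y$ we have $Pg(y)\ge\Pr[x\in A\mid y]/n$, where the probability refers to the superset channel. By (3.1),
$$\mathrm E_y\big[\Pr[x\in A\mid y]^{2\gamma}\big]\le(n+1)n^{2\gamma}\tau^\gamma\le(2n^3\tau)^\gamma .$$
The moment of order $r\geq 2\gamma$ is no larger. $\square$

### 3.3 Hardness of implementing random monotone DNF

**Theorem 3.3.** *Let $1\le t<m\le n/2$ and $Q\le s$. Every stateless implementation with $1\le L\le Q^\beta/n^{120}$ probes is distinguished from $\mathcal D(n,m,t)$ by a $Q$-query test with advantage $1-O(1/n)$.*

*Proof.* Given an oracle $f$, decode an $m$-set $x$ as follows. If $f(x)=0$, return $\bot$. Otherwise go through the elements of $x$ in order, deleting each one if $f$ remains $1$ without it. Return the resulting set if it has size $t$, and $\bot$ otherwise. This *greedy decoder* makes at most $n$ queries. If $f$ is drawn from $\mathcal D(n,m,t)$ and $f(x)=1$, it returns a member of $H$ that lies inside $x$.

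Applied to the implementation, it is a decoder with $nL$ probes. Take $\Lambda=2n^3$. By (1.1) and the hypothesis on $L$, we have $\binom mt\ge n^{120}$. So $y$ cannot be guessed from $x$ with probability above $\Lambda^{-2}$. Lemmas 3.1 and 3.2 give at most $2^K$ containers, where we may take
$$K=(nL\Lambda^{36})^{1/\beta}\le Q/n^{10}.$$
Put $h=\lceil20K\rceil$, so that $n\le h\le s/n$.

**The test.** Decode $h$ independent uniform $m$-sets $x_1,\dots,x_h$. For each item $y$ obtained, estimate its recovery probability from $n^4$ random supersets, and *keep* $y$ if the estimate is at least $1/(2n)$. Accept if all kept items lie in a single container.

The test makes at most $hn(n^4+1)\le Q$ queries. By Hoeffding's inequality, all estimates are within $1/(4n)$ of the truth except with probability $e^{-\Omega(n^2)}$. We assume this from now on. On the implementation, every kept item then belongs to $G(R)$, so the test accepts with probability $1-O(1/n)$.

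**The ideal formula yields many kept items.** Let $f$ be drawn from $\mathcal D(n,m,t)$. For independent uniform $m$-sets $x$ and $x'$, put $z=\binom{|x\cap x'|}t/\binom mt\in[0,1]$. Then $\mathrm E[z]=1/s$, and
$$\Pr[f(x)=f(x')=0]=\mathrm E[2^{z-2}]\le\frac14+\frac1{4s}. \tag{3.2}$$
So the number of $j$ with $f(x_j)=1$ has mean $h/2$ and variance at most $h/4+h^2/(4s)$. It is at least $0.4h$ with probability $1-O(1/n)$.

A term whose recovery probability is below $1/n$ is returned on $x_j$ with probability at most $1/(sn)$. Since $\mathrm E|H|\le s$, the expected number of $j$ that return such a term is at most $h/n$. The expected number of pairs $x_j,x_{j'}$ that contain a common term is at most $h^2/s\le h/n$. By Markov's inequality, with probability $1-O(1/n)$ the test keeps at least $h/4$ distinct terms.

**No container holds them.** Fix a container $W$, and let $Y$ count the members of $H\cap W$ that lie inside some $x_j$. Let $Z_j$ be $p$ times the number of members of $W$ inside $x_j$. The $Z_j$ are independent, lie in $[0,1]$, and have mean at most $1/100$. Averaging first over $H$, and using $e^z\le1+2z$ on $[0,1]$, we get
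$$\mathrm E[2^Y]\le \mathrm E\big[e^{Z_1+\dots+Z_h}\big]\le(1.02)^h .$$
Hence $\Pr[Y\ge h/4]\le2^{-h/5}$. There are at most $2^{h/20}$ containers, so the test accepts the ideal formula with probability $O(1/n)$. $\square$

For $m=n/2$ we have
$$\beta=1-\frac{\ln(2e)}{\ln(en/t)}. \tag{3.3}$$
This is $1-o(1)$ when $t=o(n)$, which proves Theorem 1.1.

**Corollary 3.4.** *Let $\omega(\log n)\le t\le n/4$. Every stateless implementation with $\mathrm{poly}(n)$ probes is distinguished from $\mathcal D(n,n/2,t)$ by a $\mathrm{poly}(n)$-query test with advantage $1-O(1/n)$.*

*Proof.* By (3.3), $\beta>1/4$. Apply Theorem 3.3 with $Q=(Ln^{120})^4\le2^t\le s$. $\square$

The test never queries the underlying random oracle, and that oracle remains one-way against unbounded algorithms with polynomially many queries. Corollary 3.4 is thus a black-box separation in the usual sense [19]. It applies equally to constructions from any idealized primitive that can itself be evaluated statelessly with polynomially many probes to a random string.

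### 3.4 A matching implementation

The upper bound sorts the terms into buckets, as in Rivest's approach to partial-match retrieval [24].

**Theorem 3.5.** *Let $1\le t<m\le n/2$ and $t=o(n)$. There is a stateless implementation with $s^{\beta+o(1)}\mathrm{poly}(n)$ probes whose truth table is within statistical distance $2^{-\Omega(n)}$ of $\mathcal D(n,m,t)$.*

*Proof.* Let $j=\min(t,\lceil\ln s/\ln(n/t)\rceil)$. Group the $t$-sets into buckets according to their $j$ smallest elements. The expected number of terms in a bucket is at most $1$: this is clear if $j=t$, and otherwise $p\binom{n-j}{t-j}\le s(t/n)^j\le1$. So a bucket has more than $4n$ terms with probability at most $1/(4n)!$. Its contents can therefore be sampled to within distance $2^{-2n}$ from its own block of $O(n^2)$ random bits. There are at most $2^n$ buckets.

On a query $x$ with $\binom{|x|}t\ge2n\binom mt$, answer $1$. All these answers are correct except with probability $2^n\cdot2^{-2n}$. On any other query, read the buckets of all $j$-subsets of $x$ and look for a term inside $x$. For $|x|\ge m$ we have
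$$\binom{|x|}j\Big/\binom mj\le\binom{|x|}t\Big/\binom mt<2n,$$
so every query reads at most $2n\binom mj$ buckets.

Since $s\ge2^t$, we have $t/j\le\log_2(n/t)$. Hence
$$\binom mj\le\Big(\frac{em}t\log_2\frac nt\Big)^{1+\ln s/\ln(n/t)}\le s^{\beta+o(1)}\mathrm{poly}(n).\qquad\square$$

## 4 Data structures, codes, and monotone circuits

### 4.1 Subset queries with small redundancy

Viola [26] observed that lower bounds for sampling imply lower bounds for succinct data structures. The exponentially small error in Lemma 3.1 lets us use this connection with polynomial redundancy.

**Theorem 4.1.** *Let $n$ be even, $3\le t\le n/4$, $h=2^{t-3}$, and let $\beta$ be as in (3.3). Suppose that every family $H$ of $h$ distinct $t$-subsets of $[n]$ is stored in a memory of*
$$N\le\log_2\binom{\binom nt}{h}+\Delta$$
*bits, and that a deterministic algorithm decides with $L$ adaptive bit probes whether a given set contains a member of $H$. Then $L\ge h^\beta/(n+\Delta)^{120}$.*

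Complementing the query gives the online orthogonal vectors problem. In dimension $n=ct$, the exponent $\beta$ is $1-O(1/\log c)$.

*Proof.* Take $m=n/2$ and $\Lambda=2n^3+\Delta$. Then $s\ge8h$. We may assume $L\le2^n$. By (1.1) we may also assume $\binom mt\ge\Lambda^2$, since otherwise the claimed bound is below $1$.

Extend the query algorithm to all memory contents by cutting it off after $L$ probes. Apply Lemma 3.1 to the greedy decoder, with $K=(nL\Lambda^{36})^{1/\beta}$. Distinct families have distinct encodings, so the encodings make up at least a $2^{-\Delta}$ fraction of all memory contents. As $e^{-\Lambda}\le2^{-\Delta}/8$, the encoding $R$ of a uniform $H$ has $G(R)$ inside a container with probability at least $7/8$.

Choose a uniform $H$, a uniform $y\in H$, and a uniform $m$-set $x\supseteq y$. The probability that $x$ contains another member of $H$ is at most $h/s\le1/8$. By two applications of Markov's inequality, with probability at least $1/2$ at least half of the members of $H$ have recovery probability at least $1/2$. So with probability at least $3/8$, some container holds half of $H$.

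For a fixed container, this event has probability at most $2^h100^{-h/2}=5^{-h}$. Hence $2^K\ge(3/8)5^h$, and so $K\ge h/2$. Rearranging gives the claim. $\square$

### 4.2 Decoding a random code

Goldreich, Goldwasser, and Nussboim [17] also study implementations of random codes. The qualitative obstruction to adding a decoder is due to [10, 15]. Lemma 3.1 supplies an explicit exponent, which coincides with the query exponent of near-neighbor search in nearly linear space on random instances [2].

**Theorem 4.2.** *For all $0<\delta<1/2$ and $\varepsilon>0$ there is a constant $c$ such that the following holds for large $n$ and integers $Q\le s\le2^n$. Let $E_R:[s]\to\{0,1\}^n$ and $D_R:\{0,1\}^n\to[s]$ be computed statelessly with*
$$1\le L\le Q^{4\delta(1-\delta)-\varepsilon}/n^c$$
*probes. Suppose that a uniform message is decoded correctly with probability at least $0.99$ when each bit of its codeword is flipped independently with probability $\delta$. Then a $Q$-query test distinguishes $E_R$ from a uniformly random map with advantage at least $0.9$.*

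*Proof.* Let $y$ be uniform in $\{0,1\}^n$, and let $x$ be its noisy copy. Put $\eta=1-2\delta$ and $r=\lceil1/\varepsilon\rceil+1$. By hypercontractivity, this channel is $(r,\gamma,n)$-expanding with $\gamma=r/(1+\eta^2(r-1))$. Thus
$$1-1/\gamma=(1-\eta^2)(1-1/r)\ge4\delta(1-\delta)-\varepsilon .$$
The probability of guessing $y$ from $x$ is at most $(1-\delta)^n\le n^{-2}$. Apply Lemma 3.1 to the decoder $E_R\circ D_R$, which makes $2L$ probes. With $c=12r+2$ we get $K\le Q/n$.

The test encodes $Q$ distinct random messages, and accepts if one container holds the codewords of at least half of them. By Markov's inequality, a random message has its codeword outside $G(R)$ with probability at most $0.02$. So the test accepts $E_R$ with probability at least $0.96-e^{-n}$. It accepts a random map with probability at most $2^K5^{-Q}=o(1)$. $\square$

### 4.3 An efficient test against monotone circuits

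Most of the hard functions in [8] have small monotone circuits. For such circuits, Razborov's approximation method [23] rules out an implementation regardless of any cryptographic assumption. The argument follows the lower bounds of [7, 18]. We add only the observation that their hypotheses can be tested.

**Proposition 4.3.** *Fix $d,\varepsilon>0$, and let $\omega(\log n)\le t\le n^{1-\varepsilon}$. There is a polynomial-time test that accepts $\mathcal D(n,n/2,t)$ with probability $1-o(1)$, and accepts each function computed by a monotone circuit of fan-in two and size $n^d$ with probability $o(1)$.*

*Proof.* Let $w=\lceil4(d+1)/\varepsilon\rceil$. Suppose that $f$ has such a circuit, that $\mu_{1/4}(f^{-1}(1))\le1/2$, and that $\nu$ is a distribution on $f^{-1}(1)$. We claim that
$$\Pr_{y\sim\nu}[y\supseteq J]>n^{-\varepsilon|J|/2}\quad\text{for some }J\text{ with }1\le|J|\le2w. \tag{4.1}$$

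Suppose not, and let $k=\lceil\ln^2n\rceil$. We approximate the gates in order by monotone DNFs of width at most $w$. At each gate, combine the two incoming DNFs into one of width at most $2w$. Then repeatedly replace a sunflower of $k$ terms by its core. There are polynomially many replacements, and each adds $\mu_{1/4}$-measure at most $(1-4^{-2w})^k=n^{-\omega(1)}$.

By the sunflower lemma [12], at most $\ell!\,k^\ell$ terms of size $\ell$ remain. For $\ell\ge1$, these cover $\nu$-measure at most $n^{-\varepsilon\ell/4}$. Deleting the terms of size above $w$ therefore loses $\nu$-measure $O(n^{-d-1})$. The DNF at the output gate accepts $1-o(1)$ of $\nu$, and at most $1/2+o(1)$ of $\mu_{1/4}$. The second fact shows that it has no empty term. But then it accepts only $o(1)$ of $\nu$, a contradiction. This proves (4.1).

For a uniform set $x$ of size $n/2$ with $f(x)=1$, let $y(x)$ be the set left by greedy deletion, whatever its size. The test estimates the following quantities to within $n^{-\varepsilon w}/100$, and accepts if the estimates satisfy
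$$\mu_{1/4}(f^{-1}(1))\le\tfrac14,\qquad\Pr_x[f(x)=1]\ge0.4,\qquad\Pr_x[f(x)=1,\ y(x)\supseteq J]\le\tfrac18n^{-\varepsilon|J|/2}$$
for all $J$ with $1\le|J|\le2w$. By (4.1), applied to the law of $y(x)$, a small monotone circuit passes with probability $o(1)$.

For the ideal formula, $s=2^{(1+o(1))t}=n^{\omega(1)}$. The first quantity has expectation at most $s4^{-t}=o(1)$. By (3.2), the second is $1/2\pm o(1)$ with high probability. By a Chernoff bound, with high probability every such $J$ lies in at most $2sn^{-\varepsilon|J|}$ terms, and then the third quantity is at most $2n^{-\varepsilon|J|}$. So the test accepts with probability $1-o(1)$. $\square$

## 5 Discussion and future work

Our results exclude black-box implementations of the random DNF of [5], and implementations by small monotone circuits. They do not exclude non-monotone circuits whose security rests on a specific assumption such as learning parity with noise. Such a circuit would have to recover a pseudorandom $t$-set hidden among $n/2$ elements, and we know of no candidate for $t$ slightly above $\log n$. Our results also place no limit on the hardness of learning that other distributions over monotone functions can achieve.

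Theorem 4.1 becomes trivial once the redundancy reaches a small power of $h$. We have not optimized that power, and it would be interesting to find the true trade-off. It would also be interesting to know whether the logarithmic dependence on the depth in Theorem 2.1 is necessary.
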